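\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\LARGE \bf The Sample Complexity of Constraint Scaling for Pole Placement via a Gaussian Remez Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint scaling tightens a scenario program by a factor $s$ in exchange for fewer samples. We determine this tradeoff for constraints on closed-loop poles, which are not convex in the uncertainty. Suppose that the closed-loop matrix has degree $k$ in real Gaussian parameters, and put $t=\cosh(k^{-1}\log s)$. Then $\varepsilon^{-1/t^2+o(1)}$ sampled plants with poles in the disc of radius $1/s$ certify that a pole leaves the unit disc with probability at most $\varepsilon$. The sample size is explicit for every $\varepsilon<1/2$. It does not depend on the order of the system, the number of uncertain parameters, or their mean and covariance, and in the worst case it is optimal up to an absolute constant. It applies to the validation of any design and, with the usual dimension term, to sampled problems that are convex in the design. Norms of polynomials and loop gain margins are covered as well. The proof rests on a new dimension-free Remez inequality for Gaussian measures. For symmetric or one-sided Weibull-type tails in fixed dimension, we find the exact asymptotic exponent.
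\end{abstract}

\section{Introduction}\label{sec:introduction}
The scenario approach replaces a chance constraint by finitely many sampled constraints~\cite{CC06,CG08,Cal10}. It places no condition on how the constraint depends on the uncertainty. This suits control design, where poles and transient responses are complicated functions of the plant parameters. The price is a sample size of order $1/\varepsilon$ at violation level $\varepsilon$, which is out of reach when failures must be very rare.

Choi, Deo, Lagoa and Subramanyam~\cite{CDLS24} lowered this price by dividing the right-hand sides of the sampled constraints by a factor $s>1$. For bilinear constraints and distributions with tail index $\alpha$, they showed that about $\varepsilon^{-s^{-\alpha}}$ samples give a violation probability of at most $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$. Their test case is pole assignment, but to keep it bilinear they constrain the coefficients of the characteristic polynomial instead of its roots. This leaves a basic question open. If all sampled closed loops have their poles in the disc of radius $1/s$, how likely is a pole outside the unit disc? The set of stable parameter values can be nonconvex and disconnected. Moreover, the modulus of a pole can stay constant over a wide range of parameters and then grow abruptly.

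We answer this question for Gaussian uncertainty, at every $\varepsilon<1/2$ and in every dimension. If the closed-loop matrix has degree $k$ in the parameters, scaling by $s$ is worth as much as scaling a linear constraint by $t=\cosh(k^{-1}\log s)$. The resulting sample size is sufficient (Theorem~\ref{thm:main}) and, up to an absolute constant, necessary in the worst case (Theorem~\ref{thm:lower}). A second-order system already attains this worst case. For other compact convex pole regions, the Green function of the region takes the place of the logarithm. For symmetric tails of index $\alpha$ in fixed dimension, the exponent $s^\alpha$ of~\cite{CDLS24} becomes $t^\alpha$ (Theorem~\ref{thm:tails}).

Theorem~\ref{thm:main} contains an inequality of independent interest. Let $\xi$ be Gaussian, let $P$ be a polynomial of degree $k$ in any number of variables, and let $T_k$ be the Chebyshev polynomial. Write $\tail$ for the standard normal tail. If $\PP(|P(\xi)|>1)\le\frac12\tail(b)$, then
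\begin{equation}\label{eq:remez}
\PP\big(|P(\xi)|>T_k(t)\big)\le\tail\big(\sqrt{t^2b^2-3}\big)
\end{equation}
whenever $t>1$ and $tb>\sqrt3$. Raising the threshold from $1$ to $T_k(t)$ thus raises a small probability to roughly the power $t^2$.

The closest work in optimization is as follows. Nemirovski and Shapiro~\cite{NS06} introduced amplified scenarios and proved finite-sample guarantees for constraints that are affine in the uncertainty. Scaling laws as $\varepsilon\to0$ are developed in~\cite{BJZ24,DM25}. The sequel~\cite{CDLS26} to~\cite{CDLS24} scales the decision and covers asymptotically homogeneous constraints, including some polynomial ones. Its guarantee holds for $\varepsilon$ below an unspecified threshold.

In probability, the S-inequality~\cite{LO99} gives the exact effect of scaling for centered Gaussian measures and symmetric convex sets. Beyond convex sets, the best comparable bound that we know is due to Nazarov, Sodin and Volberg~\cite{NSV}; see also~\cite{CW01,Fra09}. It gives the power $(1+t)/2$ for polynomials, and hence for spectral radii. That power is optimal over all log-concave measures, and~\eqref{eq:remez} replaces it by the optimal Gaussian power $t^2$. Chebyshev polynomials have also been combined with hypercontractivity to compare moments, as opposed to level sets~\cite{EI20}. Our proof uses random ellipses where~\cite{NSV} uses segments. The rotation that generates them goes back to Maurey and Pisier~\cite{Pis86}, and Kane~\cite{Kan11} used it to count sign changes of polynomials. We combine it with the Remez inequality of Tikhonov and Yuditskii~\cite{TY20} and with Borell's noise stability theorem~\cite{Bor85}.

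Section~\ref{sec:formulation} describes the constraints that we treat, Section~\ref{sec:results} states the results, and Section~\ref{sec:numerical} evaluates the bounds. The proofs are in the Appendix.

\emph{Notation.} We write $\varphi$ for the standard normal density, $\gamma$ for the standard Gaussian measure on $\R^d$, and $|I|$ for the length of a subset $I$ of a line or circle. Recall that $T_j(\cosh u)=\cosh(ju)$.

\section{Problem Description and Background}\label{sec:formulation}
Let $\xi$ be a random vector in $\R^d$, let $X\subseteq\R^n$, and let $f:X\times\R^d\to[0,\infty]$ be Borel. The design problem is
\begin{equation}\label{eq:ccp}\tag{$\mathrm{CCP}_\varepsilon$}
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad\PP\big(f(x,\xi)\le1\big)\ge1-\varepsilon .
\end{equation}
Fix $s>1$. The violation probabilities of the original and the scaled constraint are
\[
V(x)=\PP\big(f(x,\xi)>1\big),\quad W(x)=\PP\big(f(x,\xi)>1/s\big).
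\]
Our only structural condition involves a number $t>1$, which we call the \emph{effective scaling factor}.

\begin{assumption}\label{as:sep}
Let $x\in X$, let $K$ be a compact subset of $\{z:f(x,z)\le1/s\}$, and let $f(x,a)>1$. Then there are $j\ge1$ and a real polynomial $P$ of degree at most $j$ such that
\[
|P|\le1\ \text{on }K\quad\text{and}\quad|P(a)|>T_j(t).
\]
\end{assumption}

The degree $j$ may be arbitrarily large, and $P$ is never computed. If a family of functions satisfies the assumption with a common $t$, so does its supremum. Hence any number of constraints may be imposed jointly.

To describe pole constraints, let $\cR\subset\C$ be compact and convex with nonempty interior. Let $G_\cR$ be the Green function of its complement with pole at infinity, set to zero on $\cR$, and put $\cR_s=\{G_\cR\le\log s\}$. If $\cR$ is a disc, then $\cR_s$ is the concentric disc with $s$ times the radius.

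\begin{proposition}\label{prop:classes}
Assumption~\ref{as:sep} holds in each of the following cases, for any dependence on $x$.

(a) \emph{Norms of polynomials.} Here $f(x,z)=\|M(x,z)\|$ for some norm, the entries of $M$ are polynomials of degree at most $k$ in $z$, and
\[
t=\cosh(k^{-1}\arcosh s).
\]

(b) \emph{Pole regions.} Let $\lambda_1,\dots,\lambda_m$ be the roots of $\lambda^m+\sum_{i=1}^ma_i(x,z)\lambda^{m-i}$, where $a_i$ is a polynomial of degree at most $ki$ in $z$. Here $f=s^{-1}\max_i\exp G_\cR(\lambda_i)$ and
\[
t=\cosh(k^{-1}\log s).
\]

(c) \emph{Gain margins.} Let $h(x,\cdot)$ be entire on $\C^d$ with $h(x,0)\ne0$. Here $f(x,z)=\sup\{1/|w|:w\in\C,\ h(x,wz)=0\}$, with $\sup\emptyset=0$, and
\[
t=(s+1/s)/2.
\]
\end{proposition}

Case (a) covers norm bounds on finite-horizon trajectories of linear systems with polynomially uncertain matrices, as in predictive control.

In case (b), the scaled constraint places the poles in $\cR$ and the original constraint places them in $\cR_s$. The degree condition holds for the characteristic polynomial of any matrix whose entries have degree at most $k$. Taking $\cR=\{|\lambda|\le1/s\}$ amounts to taking $f$ to be the spectral radius. In continuous time, one chooses $\cR$ and $s$ so that $\cR_s$ lies in the left half-plane.

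Case (c) needs no degree bound. Take $h=\det(I-H(\mathrm i\omega)\Delta(z))$, with $H$ stable and $\Delta$ linear, and pass to the supremum over $\omega$. Then $f$ is the peak spectral radius of the loop gain. This covers linear fractional uncertainty models, including those with fixed delays.

Signed polynomial constraints $P(z)\le1$ admit no such theory in general. Multiplying $P$ by a large constant makes $V$ and $W$ arbitrarily close.

\subsection{Overview of the Scaled Scenario Approach}
Given independent copies $\xi^{(1)},\dots,\xi^{(N)}$ of $\xi$, the scaled sampled problem of~\cite{CDLS24} reads, in our notation,
\begin{equation}\label{eq:ssp}\tag{$\mathrm{SSP}_{N,s}$}
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad\max_{i\le N}f(x,\xi^{(i)})\le\frac1s .
\end{equation}
We call it \emph{convex} if $X$ and all sets $\{x\in X:f(x,z)\le1/s\}$ are compact and convex. In that case, let $\hat x$ be its minimizer of least norm. By~\cite{CG08,Cal10}, if $p,\beta\in(0,1)$ and
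\begin{equation}\label{eq:N}
N\ge\underline N(p,\beta):=\Big\lceil\frac2p\Big(n+\log\frac1\beta\Big)\Big\rceil,
\end{equation}
then with probability at least $1-\beta$ either~\eqref{eq:ssp} is infeasible or $W(\hat x)\le p$. It remains to find the largest $p$ for which $W(x)\le p$ forces $V(x)\le\varepsilon$.

\section{Proposed Method: Effective Scaling}\label{sec:results}
For $\varepsilon\in(0,1/2)$, define
\begin{equation}\label{eq:p}
p_t(\varepsilon)=\frac12\,\tail\Big(\frac{\sqrt{r^2+3}}{t}\Big),\qquad r=\tail^{-1}(\varepsilon).
\end{equation}
For fixed $t$ and $\varepsilon\to0$, this level has order $\varepsilon^{1/t^2}(\log\frac1\varepsilon)^{-(1-1/t^2)/2}$. Algorithm~\ref{alg} differs from the procedure of~\cite{CDLS24} only in its sample size.

\begin{algorithm}[!ht]
\caption{Scenario approach with effective scaling}\label{alg}
\KwIn{$\varepsilon\in(0,1/2)$, $\beta\in(0,1)$, $s>1$}
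\KwOut{A design $\hat x$, or a report of infeasibility}
Obtain $t$ from Proposition~\ref{prop:classes}\\
Draw $N=\underline N(p_t(\varepsilon),\beta)$ independent copies of $\xi$\\
Solve~\eqref{eq:ssp}
\end{algorithm}

\begin{theorem}[Finite-sample feasibility]\label{thm:main}
Let $\xi$ be Gaussian, with any mean and covariance. Let Assumption~\ref{as:sep} hold and let $\varepsilon\in(0,1/2)$. Then, for every $x\in X$,
\begin{equation}\label{eq:main}
W(x)\le p_t(\varepsilon)\quad\Longrightarrow\quad V(x)\le\varepsilon .
\end{equation}
In particular:

(i) If~\eqref{eq:ssp} is convex, then with probability at least $1-\beta$, Algorithm~\ref{alg} reports infeasibility or returns a feasible solution of~\eqref{eq:ccp}.

(ii) A fixed design with $V(x)>\varepsilon$ satisfies $N\ge\log(1/\beta)/p_t(\varepsilon)$ independent scaled constraints with probability at most $\beta$.
\end{theorem}

Pole placement is often nonconvex in the controller. Part (ii) then validates a controller found by any means. Since~\eqref{eq:main} holds for all designs at once, it can also be combined with convex inner approximations of the scaled constraint, or with bounds on $W$ for nonconvex sampled problems~\cite{ATC09,CGR18}.

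Two extensions are immediate. For a Gaussian mixture with all weights at least $w$, apply~\eqref{eq:main} to each component; this gives the same implication with $w\,p_t(\varepsilon)$. If $\xi$ is a polynomial of degree $\ell$ in a Gaussian vector, the theorem holds with $t_\ell=\cosh(\ell^{-1}\arcosh t)$, because $T_j(t)=T_{j\ell}(t_\ell)$.

We turn to lower bounds. In case (a), let $\psi(y)=|T_k(y)|/s$. In case (b), let $\psi(y)$ be the largest modulus of a root of
\begin{equation}\label{eq:plant}
\lambda^2-2s^{-1}T_k(y)\lambda+s^{-2}.
\end{equation}
With the corresponding $t$ from Proposition~\ref{prop:classes}, set
\[
p_t^*(\varepsilon)=2\,\tail(r_*/t),\qquad r_*=\tail^{-1}(\varepsilon/2).
\]

\begin{theorem}[Optimality]\label{thm:lower}
Let $\varepsilon\in(0,1/2)$ and $p^*=p_t^*(\varepsilon)$. Then $p^*\le25\,p_t(\varepsilon)$, and the following hold for standard Gaussian $\xi$.

(i) Let $f(x,z)=\psi(x^\top z)$, $X=\R^n$, $d=n\le N$ and $c\ne0$. The solution of~\eqref{eq:ssp} satisfies
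\begin{equation}\label{eq:exact}
\PP\big(V(\hat x)>\varepsilon\big)=\sum_{i=0}^{n-1}\binom Ni(p^*)^i(1-p^*)^{N-i}.
\end{equation}
If $\beta,p^*\le1/2$, confidence $1-\beta$ therefore requires $N\ge(n+\log\frac1\beta)/(4p^*)$.

(ii) Fix $N$ and $\delta>0$, and let $f$ range over suprema of functions $z\mapsto\psi(v^\top z)$. Consider randomized tests that choose $N$ points of $\R^d$ adaptively and learn whether $f\le1/s$ at each. Suppose that for every $d$ such a test accepts with probability at least $1/2$ when $W\le\delta$, and at most $1/4$ when $V>\varepsilon$. Then $N\ge1/(2p^*)$.

(iii) In case (b), for every region $\cR$ and every $t'>t$ there is a system with one parameter $z$ whose poles lie in $\cR$ when $|z|\le1$, and which has a pole outside $\cR_s$ when $|z|>t'$. Its coefficients can be taken real if $\cR$ is symmetric about the real axis.
\end{theorem}

In part (i), replacing $\R^n$ by a large ball changes~\eqref{eq:exact} by arbitrarily little. The sample size of Algorithm~\ref{alg} is thus optimal for~\eqref{eq:ssp} up to an absolute constant, jointly in $n,\beta,\varepsilon,s$ and $k$, as long as $\beta,p^*\le1/2$. By part (ii), no other choice of test points improves the dimension-free rate. By part (iii), applied to a centered Gaussian parameter of small variance, the exponent $t^2$ cannot be increased for any pole region.

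Finally, we consider the distributions of~\cite{CDLS24}, with the uniformity and positivity conditions that we need stated explicitly.

\begin{assumption}\label{as:rv}
The vector $\xi$ has density $e^{-Q}$ on a cone $\Xi$, and $Q$ is bounded on bounded sets. For some $q$ that is regularly varying with index $\alpha>0$, we have $Q(uz)/q(u)\to\Lambda(z)$ as $u\to\infty$, uniformly on bounded subsets of $\Xi$. The limit $\Lambda$ is continuous, and positive away from $0$. Either $\Xi=\R^d$ and $\Lambda$ is even (the \emph{symmetric} case), or $\Xi=\R^d_+$ (the \emph{one-sided} case).
\end{assumption}

\begin{theorem}[Exponent for general tails]\label{thm:tails}
Let Assumptions~\ref{as:sep} and~\ref{as:rv} hold. Put $\tau=t$ in the symmetric case and $\tau=(1+t)/2$ in the one-sided case. For each $\nu\in(0,\tau^\alpha)$ there is a constant $C$, depending only on $t$, $\nu$ and the law of $\xi$, such that
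\[
V(x)\le C\,W(x)^\nu\quad\text{for all }x\in X.
\]
For $\nu>\tau^\alpha$ no such constant exists, in case (a) or in case (b).
\end{theorem}

For a convex sampled problem and $\nu<\tau^\alpha$, it follows that $\underline N(\varepsilon^{1/\nu},\beta)$ samples give the conclusion of Theorem~\ref{thm:main}(i) for all small $\varepsilon$. The threshold on $\varepsilon$ depends on the distribution, but on the constraint only through $t$.

\section{Numerical Illustration}\label{sec:numerical}
Table~\ref{tab} evaluates the formulas above for a spectral radius constraint with $k=1$ and $\varepsilon=10^{-9}$. No simulation is involved. Each entry is a level for $W$, and sample sizes are inversely proportional to it. The columns show the level that follows from~\cite{NSV}, the level of Theorem~\ref{thm:main}, and the level that no valid bound can exceed.

\begin{table}[!ht]
\centering
\caption{Levels for the scaled constraint at $\varepsilon=10^{-9}$}\label{tab}
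\begin{tabular}{cccc}
\toprule
$s$ & $\varepsilon^{2/(1+t)}$ & $p_t(\varepsilon)$ & $p_t^*(\varepsilon)$\\
\midrule
$1.5$ & $2.3\cdot10^{-9}$ & $2.1\cdot10^{-9}$ & $1.7\cdot10^{-8}$\\
$2$ & $1.0\cdot10^{-8}$ & $1.5\cdot10^{-7}$ & $1.0\cdot10^{-6}$\\
$3$ & $1.8\cdot10^{-7}$ & $4.5\cdot10^{-5}$ & $2.5\cdot10^{-4}$\\
$4$ & $1.7\cdot10^{-6}$ & $8.3\cdot10^{-4}$ & $4.0\cdot10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

With $n=2$ and $\beta=0.05$, the classical bound asks for $10^{10}$ samples. Algorithm~\ref{alg} asks for about $2.2\cdot10^5$ at $s=3$ and $1.2\cdot10^4$ at $s=4$. Small pole margins buy little in the worst case, since $t^2-1$ has order $(s-1)^2$. The bilinear sample size must therefore not be carried over to poles. For the system~\eqref{eq:plant} with $s=2$, a design at the bilinear level $W=\varepsilon^{1/s^2}$ has $V\approx5\cdot10^{-4}$ instead of $10^{-9}$.

We do not know whether~\eqref{eq:main} holds with $p_t^*$ in place of $p_t$. That statement would extend the S-inequality to polynomials.

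\appendix

We fix $x$ and omit it where possible. The following published results are used.

\emph{Remez inequality on the circle}~\cite{TY20}. Let $S$ be a complex polynomial of degree at most $j$, and let $0<\phi<\pi/2$. If $|S|\le1$ on a closed subset of the unit circle of length at least $2\pi-4\phi$, then $|S|\le T_j(1/\cos\phi)$ on the whole circle.

\emph{Remez inequality on an interval} (see~\cite[Sec.~2.2]{Fra09}). If a real polynomial of degree at most $j$ is bounded in modulus by $1$ on a subset $E$ of an interval $J$, with $|E|>0$, then it is bounded in modulus by $T_j(2|J|/|E|-1)$ on $J$.

\emph{Noise stability}~\cite{Bor85}. Let $\xi,\xi'$ be independent with law $\gamma$, and let $g,g'$ be independent standard normal variables. If $\gamma(A)=\tail(r)$, $\gamma(B)=\tail(b)$ and $|\theta|<\pi/2$, then
\begin{multline}\label{eq:borell}
\PP(\xi\in A,\ \xi\cos\theta+\xi'\sin\theta\in B)\\
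\le\PP(g>r,\ g\cos\theta+g'\sin\theta>b).
\end{multline}

\emph{Green functions}~\cite[Sec.~5.5]{Ran95}. For $\lambda\notin\cR$, the value $G_\cR(\lambda)$ is the supremum of $\log|S(\lambda)|/\deg S$ over nonconstant polynomials $S$ with $|S|\le1$ on $\cR$. For every neighborhood of $\cR$, some such $S$ has $|S|>1$ outside that neighborhood (Hilbert's lemniscate theorem).

Theorem~\ref{thm:main} follows from two lemmas. The first shows that every centered ellipse through a violating point spends a definite angle outside the symmetrized safe set. The second converts this angle into Gaussian measure. Throughout, $\phi=\arccos(1/t)$.

\begin{lemma}\label{lem:ellipse}
Let $K\subset\R^d$ be compact and put $B=\R^d\setminus(K\cap(-K))$. Let $P$ be a real polynomial of degree at most $j$ with $|P|\le1$ on $K$ and $|P(a)|>T_j(t)$. Then, for every $z\in\R^d$,
\begin{equation}\label{eq:angle}
\big|\{\theta\in(-\tfrac\pi2,\tfrac\pi2):a\cos\theta+z\sin\theta\in B\}\big|\ge2\phi .
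\end{equation}
\end{lemma}
\begin{proof}
The function $F(\theta)=P(a\cos\theta+z\sin\theta)$ is a trigonometric polynomial of degree at most $j$. Write $F=F_0+F_1$, where $F_0$ collects the frequencies with the parity of $j$. Then $F_1$ has degree at most $j-1$, and $F(\theta+\pi)=(-1)^j(F_0(\theta)-F_1(\theta))$. Define
\[
\widetilde F(\theta)=F_0(\theta)+F_1(\theta)\cos\theta .
\]
Its frequencies lie in $\{-j,-j+2,\dots,j\}$. Hence $e^{\mathrm ij\theta}\widetilde F(\theta)=S(e^{2\mathrm i\theta})$ for a polynomial $S$ of degree at most $j$, and $S(1)=F(0)=P(a)$.

If $a\cos\theta+z\sin\theta\notin B$, then this point and its negative lie in $K$. So $|F_0(\theta)\pm F_1(\theta)|\le1$ for both signs, and $|\widetilde F(\theta)|\le1$ by convexity. If~\eqref{eq:angle} failed, we would thus have $|S|\le1$ on a closed subset of the circle of length at least $2\pi-4\phi$. The Remez inequality on the circle would give $|P(a)|\le T_j(t)$, a contradiction.
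\end{proof}

\begin{lemma}\label{lem:measure}
Let $A\subseteq B\subseteq\R^d$ be Borel sets such that~\eqref{eq:angle} holds for all $a\in A$ and $z\in\R^d$. If $\gamma(A)\ge\tail(r)$ with $r>0$, then $\gamma(B)\ge\tail(\sqrt{r^2+3}/t)$.
\end{lemma}
\begin{proof}
Shrink $A$ so that $\gamma(A)=\tail(r)$, and write $\gamma(B)=\tail(b)$. Since $A\subseteq B$, we have $b\le r$. We may assume $b>0$, as the claim is trivial otherwise.

Integrate~\eqref{eq:borell} over $|\theta|<\pi/2$. By Fubini's theorem and~\eqref{eq:angle}, the left side integrates to at least $2\phi\,\tail(r)$. For the right side, put $Y=g^2+g'^2$. On the event $g>r$ we have $Y>b^2$, and the angles with $g\cos\theta+g'\sin\theta>b$ form an arc of length $2\arccos(b/\sqrt Y)$ modulo $2\pi$. Therefore
\[
\phi\le\E\big[\arccos(b/\sqrt Y)\,\big|\,g>r\big].
\]
On $(b^2,\infty)$, the function $y\mapsto\arccos(b/\sqrt y)$ has derivative $b/(2y\sqrt{y-b^2})$, so it is increasing and concave. The bound $\tail(r)\ge r\varphi(r)/(1+r^2)$ gives
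\[
\E[Y\mid g>r]=2+\frac{r\varphi(r)}{\tail(r)}\le r^2+3 .
\]
Jensen's inequality now yields $\phi\le\arccos(b/\sqrt{r^2+3})$. Since $\cos\phi=1/t$, this says that $b\le\sqrt{r^2+3}/t$.
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Affine maps take compact sets to compact sets and do not raise degrees. Assumption~\ref{as:sep} is therefore preserved under affine substitutions for $z$, and we may assume that $\xi$ has law $\gamma$.

Suppose $V>\varepsilon$, and choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{V,1/2\}$. Let $A=\{f>1\}$, let $K\subseteq\{f\le1/s\}$ be compact, and define $B$ as in Lemma~\ref{lem:ellipse}. Then $A\subseteq B$. By Assumption~\ref{as:sep} and Lemma~\ref{lem:ellipse}, inequality~\eqref{eq:angle} holds for all $a\in A$. Lemma~\ref{lem:measure} gives
\[
2\gamma(\R^d\setminus K)\ge\gamma(B)\ge2p_t(\varepsilon').
\]
By inner regularity, the infimum of $\gamma(\R^d\setminus K)$ over such $K$ is $W$. Hence $W\ge p_t(\varepsilon')>p_t(\varepsilon)$, which proves~\eqref{eq:main}. Part (i) follows from~\eqref{eq:N}, and part (ii) from $(1-W)^N\le e^{-NW}$.

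\medskip\noindent\emph{Proof of Proposition~\ref{prop:classes}.}
It suffices to find $P$ with complex coefficients: multiply it by a unimodular constant to make $P(a)$ positive, and take the real part.

(a) Choose a linear functional $L$ of norm one with $L(M(a))=\|M(a)\|$, and let $P=s\,L\circ M$. Then $|P|\le1$ on $K$ and $|P(a)|>s=T_k(t)$.

(b) Some root $\lambda$ at $a$ has $G_\cR(\lambda)>\log s$. So there is a polynomial $S$ of degree $\ell\ge1$ with $|S|\le1$ on $\cR$ and $|S(\lambda)|>s^\ell$. Put
\[
P_j(z)=\frac1m\sum_{i=1}^mS(\lambda_i(z))^j .
\]
By Newton's identities and $\deg a_i\le ki$, this is a polynomial of degree at most $k\ell j$ in $z$. Clearly $|P_j|\le1$ on $K$. The generating function of $(P_j(a))_{j\ge0}$ is $m^{-1}\sum_i(1-wS(\lambda_i(a)))^{-1}$, in which no poles cancel. Hence
\[
\limsup_j|P_j(a)|^{1/j}=\max_i|S(\lambda_i(a))|>s^\ell .
\]
For some $j\ge1$ we get $|P_j(a)|>s^{\ell j}\ge\cosh(\ell j\log s)=T_{k\ell j}(t)$.

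(c) Expand $1/h=\sum_jP_j$ at the origin into homogeneous polynomials of degree $j$. The series $\sum_jP_j(a)w^j$ has radius of convergence $1/f(a)$, so $\limsup_j|P_j(a)|^{1/j}=f(a)>1$. Choose $\sigma<s$ with $\sigma f(a)>s$. The function $h$ has no zero on the compact set $\{wz:|w|\le\sigma,\ z\in K\}$. Cauchy's estimate thus gives $|P_j|\le C\sigma^{-j}$ on $K$, with $C>0$ independent of $j$. For some $j\ge1$, the polynomial $P=\sigma^jP_j/C$ satisfies $|P(a)|>s^j\ge T_j(t)$.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Put $\hat r=\sqrt{r^2+3}$, so that $p^*/p_t(\varepsilon)=4\tail(r_*/t)/\tail(\hat r/t)$. This is at most $4$ if $r_*\ge\hat r$. Otherwise it decreases in $t$, because $y\varphi(y)/\tail(y)$ increases for $y>0$. It is then at most its value $2\tail(r)/\tail(\hat r)$ at $t=1$. The function
\[
y\mapsto\tail(\sqrt y)=\frac1\pi\int_0^{\pi/2}e^{-y/(2\sin^2\theta)}\,d\theta
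\]
is log-convex, so this value is at most $2\tail(0)/\tail(\sqrt3)<25$.

The roots of~\eqref{eq:plant} have modulus $1/s$ when $|y|\le1$. When $|y|>1$, the larger modulus is $s^{-1}\exp(k\arcosh|y|)$. Thus, for both choices of $\psi$,
\begin{equation}\label{eq:psi}
\psi(y)>\tfrac1s\iff|y|>1,\qquad\psi(y)>1\iff|y|>t .
\end{equation}

(i) By~\eqref{eq:psi}, $W(x)=2\tail(1/\|x\|)$ and $V(x)=2\tail(t/\|x\|)$. So $V(x)>\varepsilon$ exactly when $W(x)>p^*$. Problem~\eqref{eq:ssp} is the linear program with constraints $|x^\top\xi^{(i)}|\le1$. For $N\ge n$, almost surely it has a unique optimum, with exactly $n$ active samples and nonzero multipliers.

We follow the argument of~\cite{CG08} for fully supported problems. Exactly one set of $n$ samples has a solution that satisfies all $N$ constraints. If $W_n$ is the value of $W$ at the solution for $n$ samples, this gives $\binom Nn\E(1-W_n)^{N-n}=1$ for all $N\ge n$. These moments identify the density of $W_n$ as $nw^{n-1}$. Hence $W(\hat x)$ has density $\binom Nn nw^{n-1}(1-w)^{N-n}$, and integration gives~\eqref{eq:exact}.

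Suppose that~\eqref{eq:exact} is at most $\beta\le1/2$ and that $p^*\le1/2$. Markov's inequality for the binomial law gives $Np^*\ge n/2$. The term $i=0$ gives $e^{-2Np^*}\le(1-p^*)^N\le\beta$, so $Np^*\ge\frac12\log\frac1\beta$. Averaging the two bounds proves the claim.

(ii) We hide a random direction inside a ball, a standard device in oracle lower bounds~\cite{BGK01}. Fix $\kappa>1$, and let
\begin{align*}
f_0(z)&=\sup\{\psi(v^\top z):\|v\|\le1/(\kappa\sqrt d)\},\\
f_u(z)&=\max\{f_0(z),\psi(u^\top z)\},
\end{align*}
where $u$ is centered Gaussian with covariance $(\kappa t/r_*)^2I/d$. The set $\{f_0\le1/s\}$ is the ball of radius $\kappa\sqrt d$, so $f_0$ has $W\le\delta$ for large $d$. With probability tending to one, $\|u\|>t/r_*$, and then $f_u$ has $V>\varepsilon$.

Outside the ball, $f_0$ and $f_u$ give the same answer. At a fixed point inside it, the answers differ with probability at most $p_\kappa=2\tail(r_*/(\kappa^2t))$. Condition on the internal randomness of the test. Its queries on $f_0$ are then fixed, so its run on $f_u$ is identical with probability at least $1-Np_\kappa$. Consequently $\frac14+o(1)\ge\frac12(1-Np_\kappa)$. Let $d\to\infty$ and then $\kappa\downarrow1$.

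(iii) Let $\eta=k\arcosh t'-\log s>0$. Shrink $\cR$ slightly about an interior point to obtain $\cR'$ with $G_{\cR'}\le\eta$ on $\cR$. By the maximum principle, $G_{\cR'}\le G_\cR+\eta$ everywhere. The lemniscate theorem gives a polynomial $S$ of degree $\ell\ge1$ with $|S|\le1$ on $\cR'$ and $|S|>1$ outside $\cR$. In particular, $\log|S|\le\ell(G_\cR+\eta)$. Consider
\[
S(\lambda)^2-2T_{k\ell}(z)S(\lambda)+1 .
\]
After division by its leading coefficient, this polynomial satisfies the degree condition of case (b). If $|z|\le1$, all its roots have $|S(\lambda)|=1$ and so lie in $\cR$. If $|z|>t'$, some root has $\log|S(\lambda)|=k\ell\arcosh|z|$, and hence $G_\cR(\lambda)>\log s$. When $\cR$ is symmetric, multiplying by the polynomial with conjugated coefficients gives a real example.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:tails}.}
Fix $\sigma\in(1,\tau)$ and $\eta\in(0,1)$. The constants below depend only on $\sigma,\eta,t$ and the law of $\xi$. The limit $\Lambda$ is homogeneous of degree $\alpha$, and $Q(z)\ge\|z\|^{\alpha/2}$ for large $z$. Hence $C_1=\int_\Xi e^{-\eta Q}$ is finite, and
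\begin{equation}\label{eq:Qtail}
\PP(Q(\xi)>L)\le C_1e^{-(1-\eta)L}\quad\text{for all }L.
\end{equation}
Assume $V>0$, and choose $L$ so that the right side equals $V/2$. Then some $a\in\Xi$ has $f(a)>1$ and $Q(a)\le L$.

Let $I=[-1/\sigma,1/\sigma]$ in the symmetric case and $I=[0,1/\sigma]$ in the one-sided case, and let $J=[\min I,1]$. In both cases $2|J|/|I|-1<t$. So $2|J|/(|I|-\kappa)-1=t$ for some $\kappa\in(0,|I|)$. Let $U$ be the part of the unit ball in $\Xi$, and put
\[
z(\rho,y)=\rho a+(1-\rho)y\in\Xi,\qquad\rho\in J,\ y\in U.
\]
Let $K\subseteq\{f\le1/s\}$ be compact, and take $P$ from Assumption~\ref{as:sep}. For each $y$, the set of $\rho\in I$ with $z(\rho,y)\notin K$ has length at least $\kappa$. Otherwise the Remez inequality on $J$, applied to $\rho\mapsto P(z(\rho,y))$, would give $|P(a)|\le T_j(t)$. By Fubini's theorem, there is a $\rho\in I$ such that $z(\rho,y)\notin K$ for at least a fraction $\kappa/|I|$ of the $y\in U$. Since $1-\rho\ge1-1/\sigma$, these points fill a set of volume at least $c_1>0$.

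As $u=\|a\|\to\infty$, Assumption~\ref{as:rv} gives
\begin{align*}
Q(z(\rho,y))/q(u)&=|\rho|^\alpha\Lambda(a/u)+o(1),\\
Q(a)/q(u)&=\Lambda(a/u)+o(1),
\end{align*}
uniformly in $\rho\in I$, $y\in U$ and $a/u$. Evenness of $\Lambda$ is used here when $\rho<0$. Since $\Lambda$ is bounded away from zero on unit vectors and $Q$ is locally bounded, it follows for all $a\in\Xi$ that $Q(z(\rho,y))\le(\sigma^{-\alpha}+\eta)Q(a)+C_2$. Therefore
\[
\PP(\xi\notin K)\ge c_1e^{-(\sigma^{-\alpha}+\eta)L-C_2}=c_2V^{(\sigma^{-\alpha}+\eta)/(1-\eta)} .
\]
By inner regularity, the same bound holds for $W$. Taking $\sigma$ close to $\tau$ and $\eta$ small proves the first assertion.

For the second, take $f(z)=\psi(z_1/u)$ in the symmetric case and $f(z)=\psi(2z_1/u-1)$ in the one-sided case. By~\eqref{eq:psi}, $W=\PP(|\xi_1|>u)$ and $V=\PP(|\xi_1|>\tau u)$. Let $\Lambda_*>0$ be the minimum of $\Lambda$ over $\{z\in\Xi:|z_1|\ge1\}$. By regular variation, the infimum of $Q$ over $\{|z_1|>u\}$ is $(\Lambda_*+o(1))q(u)$. Bound $W$ from above by~\eqref{eq:Qtail} with $\eta$ arbitrarily small, and from below by integrating the density over a set of fixed volume near $u$ times a minimizer. This gives $-\log W\sim\Lambda_*q(u)$, and likewise $-\log V\sim\Lambda_*q(\tau u)$. Hence $W\to0$ and $\log V/\log W\to\tau^\alpha$, which rules out every $\nu>\tau^\alpha$.

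\end{document}
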